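# The Exact Expressivity of Breadth-First Colouring

Claude

*Autonomous unpublished manuscript*

## Abstract

Breadth-first colouring of radius $\delta$ (BFC-$\delta$) refines vertex colours along shortest paths. Li, Kim and Wang introduced it, bounded it strictly by 3-WL, and showed that its power grows with $\delta$. We determine this power exactly: BFC-$\delta$ distinguishes two graphs if and only if they differ in the number of *geodesic homomorphisms* from some pattern in an explicit family. We then lower the 3-WL bound to a radius-restricted subgraph test GSWL-$r$, and prove that GSWL-$r$ bounds BFC-$\delta$ if and only if $\delta\le\max\{r,2\}$. In particular, each increase of the radius beyond two separates new graphs that no spectral invariant network separates. For counting substructures, however, the hierarchy collapses at radius two. For every $\delta\ge2$, BFC-$\delta$ counts homomorphisms from $F$ exactly when $F$ has no cycle of length at least four, and it cannot count 4-cycles.

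## 1 Introduction

Message-passing graph neural networks (GNNs) are no more expressive than the Weisfeiler-Lehman test 1-WL (Xu et al., 2019; Morris et al., 2019). To pass this limit, Li, Kim and Wang (2023) proposed sending messages along graph searches. Their two central theorems on the breadth-first scheme state that BFC-$\delta$ is strictly weaker than 3-WL, and that BFC-$(\delta+1)$ is strictly stronger than BFC-$\delta$.

Both theorems leave wide gaps. Many architectures of different power lie between 1-WL and 3-WL, so the first does not locate BFC. The second is proved by comparing one cycle with two shorter cycles, a pair that distances alone separate. It does not show whether a larger radius gives anything that cheaper encodings miss. We close both gaps, with the following contributions.

- We characterise the graphs that BFC-$\delta$ distinguishes, for every $\delta$ (Theorem 1).
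- We replace the 3-WL bound by a strictly smaller one, GSWL-$\delta$ (Theorem 2).
- We show that BFC-$(\delta+1)$ escapes this new bound on BFC-$\delta$ for every $\delta\ge2$ (Theorem 3). This strengthens the radius hierarchy and identifies exactly which classes of subgraph GNNs bound BFC-$\delta$.
- We determine all homomorphism counts and all subgraph counts that BFC-$\delta$ computes for $\delta\geq 2$ (Theorem 4).

All proofs are in Appendix A.

## 2 Related Work

**GNNs between 1-WL and 3-WL.** Frasca et al. (2022) bounded node-based subgraph GNNs by 3-WL. Zhang et al. (2023a) sorted them into six classes, which they separated using the parity graphs of Cai et al. (1992) and Fürer (2001). Theorem 3 applies their method to base graphs designed for BFC. Zhang et al. (2024b) bounded spectral invariant GNNs by one of these classes, PSWL. Restricting a test by distance is also an established idea: Zhao et al. (2022) pool over nearby roots of ego networks, and Zhou et al. (2023) obtain a radius hierarchy below 3-WL.

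**GNNs based on paths.** Michel et al. (2023) and Graziani et al. (2024) aggregate over paths, and Zhang et al. (2023b) refine colours by distances. BFC also records how shortest paths branch. To our knowledge, 3-WL is the best upper bound previously stated for it.

**Homomorphism counts.** Counts of homomorphisms from trees characterise 1-WL, and counts from graphs of treewidth at most two characterise 3-WL (Dvořák, 2010; Dell et al., 2018). Analogous theorems hold for subgraph GNNs (Zhang et al., 2024a) and spectral invariant GNNs (Gai et al., 2025). Theorem 1 uses the interpolation argument of this literature (see Grohe et al., 2022), but it needs distance constraints, and Corollary 2 shows that ordinary homomorphisms cannot suffice. Subgraph counting by WL tests was studied by Arvind et al. (2020) and Neuen (2024).

## 3 Preliminaries

Graphs are finite, simple and unlabelled. We write $\{\!\{\cdot\}\!\}$ for multisets and $d(u,v)$ for distance. For $1\le\delta\le\infty$, the set $N_\delta(u)$ consists of the vertices $v\ne u$ in the component of $u$ with $d(u,v)\le\delta$. The join $G\vee K_t$ adds to $G$ a $t$-clique adjacent to every vertex of $G$.

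For isomorphism tests, $A\preceq B$ means that $B$ distinguishes every pair that $A$ distinguishes. We write $A\prec B$ if in addition the converse fails. When two graphs are compared, one quantity *determines* another if the second is a function of the first, with the same function in both graphs.

**Breadth-first colouring.** The search rooted at $v$ sends messages to $u$ from its predecessors on shortest paths,
$$\eta_v(u)=\{w\in N_1(u): d(v,w)=d(v,u)-1\}.$$
Starting from constant colours, and omitting injective hash functions, BFC-$\delta$ computes
$$\lambda_v^{l+1}(u)=\big(\lambda^l(u),\{\!\{\lambda_v^l(w):w\in\eta_v(u)\}\!\}\big)\qquad(u\in N_\delta(v)\cup\{v\}),$$
$$\lambda^{l+1}(u)=\big(\lambda^l(u),\{\!\{\lambda_v^{l+1}(u):v\in N_\delta(u)\}\!\}\big).$$
We write $G\equiv_\delta H$ if $G$ and $H$ have the same multiset of colours $\lambda^l$ for every $l$.

**Subgraph tests.** These start from $\chi^0(v,u)=[v=u]$ and iterate
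$$\chi^{l+1}(v,u)=\big(\chi^l(v,u),\ \{\!\{\chi^l(v,w):w\in N_1(u)\}\!\},\ \alpha^l(v,u)\big).\tag{1}$$

| Test | $\alpha^l(v,u)$ |
|---|---|
| SWL | absent |
| PSWL | $\chi^l(u,u)$ |
| GSWL | $\{\!\{\chi^l(w,u):w\in V\}\!\}$ |
| SSWL | $\{\!\{\chi^l(w,u):w\in N_1(v)\}\!\}$ |

With SV pooling, the output is $\{\!\{\,\{\!\{\chi(v,u):v\in V\}\!\}:u\in V\}\!\}$. VS pooling groups by $v$ instead. Zhang et al. (2023a) proved, for connected graphs, that the pooling is irrelevant for GSWL and SSWL, and that
$$\mathrm{SWL(VS)}\preceq \mathrm{SWL(SV)},\ \mathrm{PSWL(VS)}\preceq \mathrm{PSWL(SV)}\prec \mathrm{GSWL}\prec \mathrm{SSWL}\prec 3\text{-WL}.\tag{2}$$
Here the second and third tests both lie between the first and the fourth. All our uses of (2) refer to connected graphs.

**Counting.** We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$, and $\mathrm{sub}(F,G)$ for the number of subgraphs of $G$ isomorphic to $F$. A *motif parameter* is a finite linear combination of functions $\hom(F,\cdot)$. Subgraph counts and induced subgraph counts are motif parameters (Lovász, 2012; Curticapean et al., 2017). In particular,
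$$|\mathrm{Aut}(F)|\,\mathrm{sub}(F,G)=\sum_{\rho}(-1)^{|V_F|-|\rho|}\Big(\prod_{R\in\rho}(|R|-1)!\Big)\hom(F/\rho,G),\tag{3}$$
where $\rho$ ranges over the partitions of $V_F$ into independent sets. We call the graphs $F/\rho$ *quotients* of $F$. BFC-$\delta$ *counts* $f$ if $G\equiv_\delta H$ implies $f(G)=f(H)$.

## 4 Breadth-First Colouring

### 4.1 Stable Colourings

Li et al. (2023) derive their 3-WL bound from a lemma asserting that two vertices get the same stable colour exactly when their ego shortest-path graphs are isomorphic. This lemma does not hold as stated. For $\delta=1$ the ego graph depends only on the degree, yet BFC-1 separates the centre of a five-vertex path from its neighbours. We use the following description instead.

**Definition 4.1.** Let $c$ be a colouring of $V_G\sqcup V_H$. For $u,v$ in the same component, the *unfolding* of $u$ towards $v$ is
$$U_v(u)=\big(c(u),\{\!\{U_v(w):w\in\eta_v(u)\}\!\}\big),$$
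a coloured rooted tree of height $d(u,v)$. We call $c$ *$\delta$-stable* if $c(u)$ determines $\{\!\{U_v(u):v\in N_\delta(u)\}\!\}$. We call $c$ *balanced* if each colour occurs equally often in $G$ and $H$.

An unfolding shows its height, so a $\delta$-stable colouring is stable for all smaller radii. In particular, $c(u)$ determines the multiset of colours of the neighbours of $u$.

**Lemma 4.1.** *$G\equiv_\delta H$ if and only if $V_G\sqcup V_H$ has a balanced $\delta$-stable colouring.*

### 4.2 Geodesic Patterns

**Definition 4.2.** Take a rooted tree whose leaves all have depth $k$. Identify the leaves and merge any parallel edges. The result is a *spindle of height $k$*. Its *top* is the root, and its *sink* is the identified leaf.

A *$\delta$-pattern* is built from a single root vertex by repeatedly attaching a new spindle, of height between $1$ and $\delta$, by its top to an existing vertex. The list of spindles is part of the pattern.

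A homomorphism from a pattern $P$ to $G$ is *geodesic* if, for each spindle, the distance between the images of its top and sink equals its height. We write $\mathrm{geo}(P,G)$ for the number of geodesic homomorphisms.

**Theorem 1.** *For $1\le\delta\le\infty$, we have $G\equiv_\delta H$ if and only if $\mathrm{geo}(P,G)=\mathrm{geo}(P,H)$ for every $\delta$-pattern $P$.*

The 1-patterns are the trees, so the case $\delta=1$ is the classical characterisation of 1-WL.

### 4.3 Expressivity Analysis

**Comparison with subgraph tests and 3-WL.** We first interpolate between two of the tests in (2).

**Definition 4.3.** For $0\le r\le\infty$, GSWL-$r$ is the test (1) with SV pooling and
$$\alpha^l(v,u)=\{\!\{\chi^l(w,u):d(w,u)\le r\}\!\}.$$

Thus GSWL-$0$ is PSWL(SV), and GSWL-$\infty$ is GSWL.

**Theorem 2.** *For $1\le\delta\le\infty$,*
$$\text{BFC-}\delta\prec\text{GSWL-}\delta\preceq\text{GSWL}.$$
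*Moreover, BFC-2 $\prec$ PSWL(VS). There are connected graphs that SWL(VS) distinguishes and BFC-$\infty$ does not.*

By (2), this bound lies at least two strict steps below 3-WL.

**Expressivity hierarchy.** One more hop takes BFC outside the bound of Theorem 2.

**Theorem 3.**

1. *For every finite $\delta\ge2$, there are connected graphs that are distinguished by BFC-$(\delta+1)$ but not by GSWL-$r$ for any $r\le\delta$.*
2. *There are connected graphs that are distinguished by BFC-2 but not by SWL(SV).*

By Theorem 2, BFC-$\delta$ fails on the pair in part 1, and so does PSWL. Zhang et al. (2024b) proved that PSWL bounds the eigenspace projection test for the adjacency, Laplacian and normalised Laplacian matrices. Hence the spectral invariant GNNs of their framework all fail on this pair too.

**Corollary 1.**

1. *BFC-$\delta\preceq$ GSWL-$r$ if and only if $\delta\le\max\{r,2\}$.*
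2. *Of the six subgraph tests in (2), exactly PSWL(VS), PSWL(SV), GSWL and SSWL bound BFC-2. For $\delta\ge3$, exactly GSWL and SSWL bound BFC-$\delta$. None of the six is bounded by BFC-$\infty$.*
3. *GSWL-2 $\prec$ GSWL-3 $\prec\cdots$ is an infinite strict hierarchy between PSWL(SV) and GSWL.*

**Counting substructures.** Call a cycle *long* if its length is at least four. A *linear forest* is a disjoint union of paths.

**Theorem 4.** *Let $2\le\delta\le\infty$.*

1. *BFC-$\delta$ counts a motif parameter if and only if BFC-2 does.*
2. *BFC-$\delta$ counts $\hom(F,\cdot)$ if and only if $F$ has no long cycle.*
3. *BFC-$\delta$ counts $\mathrm{sub}(F,\cdot)$ if and only if $F$ contains neither a 4-cycle nor a linear forest with four edges as a subgraph.*

So the only cycle that BFC counts is the triangle, and it counts paths and matchings only up to three edges. In contrast, 3-WL and spectral invariant GNNs count cycles of length up to seven (Arvind et al., 2020; Gai et al., 2025).

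**Corollary 2.** *For $\delta\ge2$, there is no class $\mathcal F$ such that $G\equiv_\delta H$ holds exactly when $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal F$.*

BFC is therefore a natural architecture with no homomorphism expressivity in the sense of Zhang et al. (2024a).

## 5 Search Guided Graph Neural Networks

The network SGN-BF of Li et al. (2023) replaces the hash functions of BFC by learnable maps, which may depend on $d(u,v)$. The induction in the proof of Lemma 4.1 applies to it unchanged: given a $\delta$-stable colouring $c$, each vertex embedding is determined by $c(u)$ and each pair embedding by $U_v(u)$.

All our upper bounds therefore hold for SGN-BF, for every choice of weights. In particular, no radius, depth or width lets it count 4-cycles. At radius two it is bounded by PSWL(VS), so a radius of at least three is necessary for it to distinguish anything that test misses.

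## 6 Conclusion

We characterised breadth-first colouring by geodesic homomorphism counts and located it exactly among the subgraph tests. Every increase of the radius adds distinguishing power, while no increase beyond two adds a substructure count. We have not treated depth-first colouring. We also leave open a description of all motif parameters counted by BFC-2, beyond those covered by Lemma A.7.

## Appendix A: Proofs

### A.1 Stable colourings and patterns

**Proof of Lemma 4.1.** Let $c$ be balanced and $\delta$-stable. We show by induction on $l$ that $c(u)$ determines $\lambda^l(u)$ and that $U_v(u)$ determines $\lambda_v^l(u)$. Both are trivial for $l=0$.

The unfolding $U_v(u)$ consists of $c(u)$ and the unfoldings of the predecessors of $u$, so it determines $\lambda_v^{l+1}(u)$. By stability, $c(u)$ then determines $\lambda^{l+1}(u)$. Balance now gives $G\equiv_\delta H$.

Conversely, let $G\equiv_\delta H$. The colour $\lambda^{l+1}(u)$ determines $\lambda^l(u)$, and by induction $\lambda_v^{l+1}(u)$ determines $\lambda_v^l(u)$. So from some round $L$ on, neither the partition of vertices nor the partition of pairs of $G\sqcup H$ changes. Put $c=\lambda^L$, which is balanced.

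Then $\lambda_v^L(u)$ determines $c(u)$ and $\{\!\{\lambda_v^L(w):w\in\eta_v(u)\}\!\}$. By induction on $d(u,v)$, it determines $U_v(u)$. Also $c(u)$ determines $\{\!\{\lambda_v^L(u):v\in N_\delta(u)\}\!\}$. Hence $c$ is $\delta$-stable. ∎

We use the following form of polynomial interpolation.

> **(I)** Suppose a vector space of real functions on a finite set is closed under products and contains a nowhere-zero function. Then it contains every function that is constant on each class of points that the space does not separate.

Fix a colouring $c$ of $G\sqcup H$. A *weighting* of a spindle or pattern gives each vertex $x$ a real function $\omega_x$ of the colour. A homomorphism $g$ then has weight $\prod_x\omega_x(c(g(x)))$.

For a weighted spindle of height $k\geq0$ and a pair with $d(u,v)=k$, let $s(v,u)$ be the total weight of the homomorphisms sending the top to $u$ and the sink to $v$. Let $\mathcal A_k$ be the span of these functions $s$.

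**Lemma A.1.** *On pairs at distance $k$, the space $\mathcal A_k$ consists of exactly the functions of $U_v(u)$.*

*Proof.* This is clear for $k=0$. For $k\ge1$, a homomorphism counted by $s(v,u)$ sends every child of the top into $\eta_v(u)$, and different branches share only the top and the sink. Hence $\mathcal A_k$ is spanned by the nonempty products of functions
$$\omega(c(u))\sum_{w\in\eta_v(u)}s'(v,w),\qquad s'\in\mathcal A_{k-1}.$$
(For $k=1$ we have $\eta_v(u)=\{v\}$, so several factors merge into one.)

By induction, $s'$ ranges over all functions of $U_v(w)$. So the displayed functions depend only on $U_v(u)$. Taking one of $\omega,s'$ to be an indicator and the other to be $1$, they separate any two different unfoldings. The choice $\omega=s'=1$ is nowhere zero. Now apply (I). ∎

**Lemma A.2.** *Let $c$ be $\delta$-stable and $P$ a weighted $\delta$-pattern. Then $c(u)$ determines the total weight of the geodesic homomorphisms from $P$ that send the root to $u$.*

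*Proof.* We use induction on the number of spindles. The total weight is the weight of the root times one factor for each spindle attached at the root.

Consider such a spindle, of height $k$. Give its top weight $1$. Give each other vertex $x$ the rooted total weight of the subpattern hanging from $x$, which is a function of the colour by induction. The factor is then $\sum_{v:\,d(u,v)=k}s(v,u)$. By Lemma A.1 and stability, $c(u)$ determines it. ∎

**Proof of Theorem 1.** If $G\equiv_\delta H$, take $c$ from Lemma 4.1 and sum the counts in Lemma A.2 over $u$.

For the converse, let $\mathrm{geo}_P(u)$ count the geodesic homomorphisms sending the root to $u$. Give two vertices the same colour $c$ when they agree on $\mathrm{geo}_P$ for all $\delta$-patterns $P$. These functions include the constant $1$. They are closed under products, by identifying roots. By (I), every function of $c$ is a linear combination of them. Applying this to the indicator of a colour, and summing over $V_G$ and over $V_H$, shows that $c$ is balanced.

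Fix an unfolding $U$ of height $k$, where $1\le k\le\delta$. By Lemma A.1, the number of $v$ with $U_v(u)=U$ is a linear combination of sums $\sum_{v:\,d(u,v)=k}s(v,u)$. Expand each vertex weight as a linear combination of functions $\mathrm{geo}_P$. Each resulting term is $\mathrm{geo}_{P'}(u)$, where $P'$ is a spindle with $\delta$-patterns attached to its vertices. This is again a $\delta$-pattern, so $c(u)$ determines the number of such $v$. Thus $c$ is $\delta$-stable, and Lemma 4.1 applies. ∎

### A.2 The upper bound

**Lemma A.3.** *If $G\equiv_2H$, then $G\vee K_t\equiv_\infty H\vee K_t$ for every $t\ge1$.*

*Proof.* Take a balanced 2-stable colouring, and give all new vertices a fresh colour $*$. The result is balanced. We check that it is $\infty$-stable.

A new vertex is adjacent to all other vertices, so balance fixes its unfoldings. An old vertex $u$ keeps its old neighbours and gains $t$ neighbours of colour $*$. Every other vertex $v\neq u$ is now at distance two from $u$, and there are two cases.

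- If $v$ was at distance two, its unfolding gains $t$ branches coloured $(*,c(v))$. The old unfolding determines the new one.
- Otherwise its unfolding consists of these $t$ branches alone. The number of such $v$ of a given colour is the size of that colour class in the graph, minus the number of its members in the old $N_2(u)\cup\{u\}$. By balance and 2-stability, $c(u)$ determines this number. ∎

**Proof of Theorem 2.** Run a test of the form (1) on $G$ and $H$ until the joint partition of $V_G^2\sqcup V_H^2$ is stable, and call the colouring $\chi$. Then $\chi(v,u)$ determines $[v=u]$ and all entries on the right of (1). By induction on length, it determines the number of walks of each length from $u$ to $v$. Hence it determines $d(v,u)$.

It follows that the stable colouring of GSWL-$r'$ is also stable under the update of GSWL-$r$ when $r\le r'$. So GSWL-$r\preceq$ GSWL-$r'$. Note also that, under either pooling, equal outputs give equal multisets of diagonal colours $\chi(u,u)$.

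*The bound GSWL-$\delta$.* Suppose the outputs agree, and put $c(u)=\{\!\{\chi(w,u):d(w,u)\le\delta\}\!\}$. Each $\chi(v,u)$ determines $c(u)$. In particular $\chi(u,u)$ does, so $c$ is balanced.

Since colours determine distances, $\chi(v,u)$ determines $\{\!\{\chi(v,w):w\in\eta_v(u)\}\!\}$. By induction on $d(v,u)$, it determines $U_v(u)$. Thus $c(u)$ determines $\{\!\{U_v(u):v\in N_\delta(u)\}\!\}$, and $G\equiv_\delta H$.

*The bound PSWL(VS).* Suppose the outputs agree, and put $c(u)=\chi(u,u)$, which is balanced. The colour $\chi(u,v)$ determines $c(v)$ and $d(u,v)$. It also determines the multiset of colours $c(w)$ of the common neighbours $w$ of $u$ and $v$. So for $v\in N_2(u)$, the colours $c(u)$ and $\chi(u,v)$ together determine $U_v(u)$.

It remains to show that $c(u)$ determines $\{\!\{\chi(u,v):v\in N_2(u)\}\!\}$. For the neighbours of $u$ this is immediate from (1). Applying (1) twice, $c(u)$ determines the multiset of $\chi(u,v)$ over all walks $u,w,v$. A vertex $v$ at distance two appears once per common neighbour. This multiplicity is determined by $\chi(u,v)$, so we can divide by it. Hence $c$ is 2-stable.

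*Strictness.* We use a pair of the kind that Zhang et al. (2023b) used against distance encodings. The constant colouring shows $2C_5\equiv_2C_{10}$, where $2C_5$ denotes two disjoint 5-cycles. By Lemma A.3, $2C_5\vee K_1\equiv_\infty C_{10}\vee K_1$.

The two joins have equally many closed 5-walks that visit the new vertex, since both original graphs are 2-regular on ten vertices. They have $20$ and $0$ closed 5-walks that avoid it. So their diagonal colours differ under every test of the form (1). ∎

### A.3 The hierarchy

**Parity graphs.** We recall the construction of Cai et al. (1992), in the form of Fürer (2001). Let $F$ be connected, with minimum degree at least two and maximum degree at least three. Write $E(x)$ for the set of edges at $x$.

For $\tau\in\mathbb F_2^{E_F}$, the graph $X_\tau$ has *core vertices* $(x,a)$, where $x\in V_F$ and $a\in\mathbb F_2^{E(x)}$ has coordinate sum zero. Two core vertices $(x,a)$ and $(y,b)$ are adjacent when $e=xy$ is an edge of $F$ and $a_e+b_e=\tau_e$.

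Number the vertices of $F$ as $1,2,\dots$, and let $M$ exceed the number of core vertices. Attach $iM$ leaves to each core vertex over the $i$-th vertex. Let $\pi$ send $(x,a)$ and its leaves to $x$. The degree of a vertex shows whether it is a core vertex and, if so, its image under $\pi$. Also $d(p,q)\ge d_F(\pi(p),\pi(q))$.

All the graphs $X_\tau$ have the same vertex set. We write $X_0$ when $\tau=0$, and $X_e$ when $\tau$ is the indicator of an edge $e$.

Each $X_\tau$ is connected. Indeed, a core vertex over $x$ has a neighbour over every neighbour of $x$. Over a vertex of degree at least three, two vectors differing in exactly two coordinates agree in a third, and so have a common neighbour.

Call two edges *$Y$-linked* if they have endpoints in the same component of $F-Y$.

> **(S)** If $e$ and $e'$ are $Y$-linked, there is an isomorphism $X_e\to X_{e'}$ that preserves $\pi$ and fixes $\pi^{-1}(Y)$ pointwise.

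If $e$ and $e'$ meet at $z\notin Y$, flip the coordinates $e$ and $e'$ in all core vertices over $z$, carrying the leaves along. In general, compose such maps along a path in $F-Y$. In particular, all the graphs $X_e$ are isomorphic.

**Lemma A.4.** *If $F$ is a $k$-pattern, then BFC-$k$ distinguishes $X_0$ from $X_e$.*

*Proof.* A *section* is a homomorphism from $F$ that sends each $x$ to a core vertex over $x$. The zero vectors give a section in $X_0$. There is none in $X_e$, since adding the adjacency equations over all edges would give $0=1$.

In $F$, the distance between the top and sink of each spindle equals its height. Since $\pi$ does not increase distances, every section is geodesic. So the number of sections is a weighted count of geodesic homomorphisms, with weights depending only on degrees. A $k$-stable colouring determines degrees. By Lemma A.2, a balanced one would make the two counts equal, so none exists. ∎

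Now declare some cycles of $F$ to be *marked*, and consider two conditions.

- **(A)** For every vertex $y$, some component of $F-y$ contains two vertex-disjoint marked cycles.
- **(B$_r$)** Whenever $d_F(x,y)\le r$, every edge of a marked cycle is $\{y\}$-linked to an edge of a marked cycle avoiding $x$.

**Lemma A.5.** *Under (A), SWL(SV) does not distinguish $X_0$ from $X_e$. Under (A) and (B$_r$), neither does GSWL-$r$.*

*Proof.* Call an isomorphism-invariant function $f_X(p,q)$ *blind* if $f_{X_e}(p,q)=f_{X_0}(p,q)$ whenever $e$ lies on a marked cycle avoiding $\pi(p)$. The function $[p=q]$ is blind, and so is any function of blind functions. Let $f$ be blind, and write $y=\pi(q)$.

*Step 1: the function $\{\!\{f(p,w):w\in N_1(q)\}\!\}$ is blind.* Let $e$ lie on a marked cycle $Z$ avoiding $\pi(p)$. Choose an edge $e'$ of $Z$ that is not incident with $y$. Since $Z-y$ is connected, $e$ and $e'$ are $\{\pi(p),y\}$-linked. By (S), the multiset is the same in $X_e$ and $X_{e'}$. The vertex $q$ has the same neighbours in $X_{e'}$ and $X_0$, and each value $f(p,w)$ agrees in these two graphs by blindness.

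By induction on $j$, Step 1 shows that $[d(p,q)\le j]$ is blind. So the distance is blind.

*Step 2: moving the root.* Suppose $e$ is $\{y\}$-linked to an edge $e'$ of a marked cycle avoiding $x$. Applying (S) and then blindness gives
$$\{\!\{f_{X_e}(w,q):\pi(w)=x\}\!\}=\{\!\{f_{X_{e'}}(w,q):\pi(w)=x\}\!\}=\{\!\{f_{X_0}(w,q):\pi(w)=x\}\!\}.\tag{4}$$

*Step 3: under (B$_r$), the function $\{\!\{f(w,q):d(w,q)\le r\}\!\}$ is blind.* Every $w$ that contributes has $d_F(\pi(w),y)\le r$. For each $x$ with $d_F(x,y)\le r$, condition (B$_r$) lets us apply (4) to the blind function $(f,d)$. Keep the entries of distance at most $r$, and take the union over $x$.

Consequently every $\chi^l$ is blind. For SWL this follows from Step 1, and for GSWL-$r$ from Steps 1 and 3.

*Step 4: pooling.* Fix $y$, and choose $e$ in the component given by (A). For every $x$, one of the two disjoint cycles avoids $x$, so (4) applies. Hence, for each $q\in\pi^{-1}(y)$, the multiset $\{\!\{\chi^l(w,q):w\in V\}\!\}$ is the same in $X_e$ and $X_0$.

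By (S) with $Y=\varnothing$, the collection of these multisets over $q\in\pi^{-1}(y)$ does not depend on the choice of $e$. Taking the union over $y$ shows that the SV outputs agree. ∎

**Proof of Theorem 3.** For part 2, let $F$ be a chain of four disjoint 4-cycles, with consecutive cycles joined by one edge. Mark all four cycles. This is a 2-pattern. Deleting a vertex leaves the first two or the last two cycles intact and joined, so (A) holds. Lemmas A.4 and A.5 give the result.

For part 1, put $k=\delta+1\ge3$. Let $S$ be the following spindle of height $k$. Its top has two children, and each child is joined to the sink by two paths of length $k-1$. The four paths are internally disjoint. Mark the two cycles formed by these pairs of paths. The marked cycles avoid the top and meet only in the sink. The graph $S$ is 2-connected.

Let $F$ consist of an edge $uu'$, with two copies of $S$ attached at $u$ and two at $u'$. This is a $k$-pattern, so BFC-$k$ distinguishes $X_0$ from $X_e$ by Lemma A.4.

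Deleting a vertex leaves both copies at $u$, or both copies at $u'$, intact. Marked cycles in different copies are disjoint, so (A) holds.

To check (B$_r$) for $r<k$, let $d_F(x,y)\le r$. By symmetry, take an edge on a marked cycle of a copy $S$ with top $u$.

- Suppose $y=u$. The sink of $S$ has distance $k>r$ from $u$, so it is not $x$. Hence one of the two marked cycles of $S$ avoids $x$. Since $S-u$ is connected, the required link exists.
- Suppose $y\ne u$. The two copies at $u$ are 2-connected and share $u$, so their union stays connected after deleting $y$. The union contains two disjoint marked cycles, and one of them avoids $x$.

Lemma A.5 completes the proof. ∎

**Proof of Corollary 1.** If $\delta\le\max\{r,2\}$, use Theorem 2 and monotonicity in $\delta$ and $r$. The proof of the PSWL bound used only diagonal colours, so it applies to GSWL-$0$ as well. If $\delta>\max\{r,2\}$, apply Theorem 3(1) at radius $\max\{r,2\}$. This proves part 1.

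Part 2 follows from Theorems 2 and 3 and the chain (2). For part 3, let $r\ge2$. By part 1, BFC-$(r+1)$ is bounded by GSWL-$(r+1)$ but not by GSWL-$r$. ∎

### A.4 Counting

A *block* is a maximal 2-connected subgraph, a bridge, or an isolated vertex. Every 2-connected graph on at least four vertices has a long cycle. So a graph has no long cycle exactly when all its blocks have at most three vertices.

**Proof of Theorem 4(1).** One direction is monotonicity in $\delta$. For the other, suppose BFC-$\delta$ counts $f$, and let $G\equiv_2H$. By Lemma A.3, $f(G\vee K_t)=f(H\vee K_t)$ for all $t\ge1$. For every $t\ge0$,
$$\hom(F,G\vee K_t)=\sum_{W\subseteq V_F}\hom(F[W],G)\,\hom(F-W,K_t),$$
and the last factor is a chromatic polynomial in $t$. Hence $f(G\vee K_t)$ and $f(H\vee K_t)$ are polynomials in $t$. They agree for all $t\geq1$, so they agree at $t=0$. ∎

**Lemma A.6.** *If $F$ has no long cycle, then BFC-2 counts $\hom(F,\cdot)$.*

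*Proof.* Let $c$ be balanced and 2-stable, and fix colours $j,h$. The colour $c(u)$ determines the number of walks $u,w,v$ with $c(w)=j$ and $c(v)=h$. It determines how many of them have $v=u$. Through the unfoldings of height two, it also determines how many have $d(u,v)=2$. By subtraction, it determines how many form a triangle.

We may assume that $F$ is connected, and we choose a root. We show by induction on the number of blocks that $c(u)$ determines the number of homomorphisms sending the root to $u$. This number is a product over the blocks at the root. Each factor is a sum, over the edges or ordered triangles at $u$, of products of counts for smaller rooted graphs. Those counts depend only on colours, so $c(u)$ determines the factor. Finally, sum over $u$ and use balance. ∎

**Lemma A.7.** *Let $f=\sum_F a_F\hom(F,\cdot)$ be a finite sum over pairwise non-isomorphic graphs. Suppose each $a_F$ is nonzero, with sign depending only on $|V_F|$. Then BFC-2 counts $f$ if and only if no $F$ in the sum has a long cycle.*

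*Proof.* Lemma A.6 gives one direction. For the other, it lets us subtract all terms without a long cycle. So assume that the sum is nonempty and that every term has a long cycle.

Let $n\ge4$ be the largest order of a term. Write $\beta(F)$ for the number of pairs of vertices that lie in a common block of $F$. Among the terms of order $n$, choose $F$ with $\beta(F)$ smallest. Take $V_F=[n]$, and let $B$ be the vertex set of a block with $|B|\ge4$.

*Step 1: two set systems.* For $\varepsilon\in\{0,1\}$, let $\mathcal T_\varepsilon$ consist of the vertex sets of the other blocks of $F$, together with all $A\subseteq B$ such that $|B\setminus A|\equiv\varepsilon\pmod 2$.

For $|T|\le3$, the number $m(T)$ of members of $\mathcal T_\varepsilon$ containing $T$ does not depend on $\varepsilon$. Indeed, the subsets of $B$ contribute $2^{|B|-|T|-1}$ if $T\subseteq B$, and $0$ otherwise. On the other hand, $B\in\mathcal T_0$, while no member of $\mathcal T_1$ contains $B$.

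*Step 2: two graphs.* Take a finite covering graph, of girth greater than $2n$, of the bipartite incidence graph between $[n]$ and $\mathcal T_\varepsilon$.

Such covers exist by a standard construction. For a graph $I$, take the vertex set $V_I\times\mathbb F_2^{E_I}$, and join $(x,a)$ to $(y,a+\mathbf 1_{xy})$ for each edge $xy$. A cycle in this cover projects to a non-backtracking closed walk that uses every edge an even number of times. So the girth at least doubles, and we iterate. By taking disjoint copies, we make all fibres of both covers the same size.

Call the vertices over $i\in[n]$ *points of colour $i$*, and those over $A\in\mathcal T_\varepsilon$ *lines of type $A$*. A line of type $A$ has one point of each colour in $A$. A point of colour $i$ lies on one line of each type containing $i$. Two points share at most one line. Let $G_\varepsilon$ be the graph on the points in which two points are adjacent when they share a line.

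Every cycle of length at most $n$ in $G_\varepsilon$ lies on one line. Otherwise, merging consecutive edges on the same line would give a non-backtracking closed walk of length at most $2n$ in the cover. In a 2-connected graph any two edges lie on a common cycle. Hence:

> **(L)** Every 2-connected subgraph of $G_\varepsilon$ with at most $n$ vertices lies on one line.

*Step 3: equivalence.* For $W\subseteq[n]$, let $G_\varepsilon^W$ be the subgraph induced by the colours in $W$. We claim that $G_0^W\equiv_2G_1^W$. The colouring of the points is balanced, so it suffices to show that it is 2-stable.

A point $u$ of colour $i$ has $m(\{i,j\})$ neighbours of each colour $j\in W\setminus\{i\}$, and none of colour $i$. By (L) applied to 4-cycles, two non-adjacent points have at most one common neighbour. So every unfolding of height two is a path.

For $i\ne j\ne h$, there are $m(\{i,j\})\,m(\{j,h\})$ walks from $u$ with colours $i,j,h$. If $h=i$, exactly $m(\{i,j\})$ of them return to $u$. If $h\ne i$, exactly $m(\{i,j,h\})$ of them end at a neighbour of $u$, by (L). The remaining walks correspond bijectively to the vertices $v$ for which $U_v(u)$ is the path coloured $i,j,h$. Their number depends only on $i,j,h$, which proves the claim.

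*Step 4: the counts differ.* Let $\mathrm{col}(F',G_\varepsilon)$ count the homomorphisms from $F'$ whose image contains all $n$ colours. By inclusion–exclusion,
$$\sum_{W\subseteq[n]}(-1)^{n-|W|}f(G_\varepsilon^W)=\sum_{F':\,|V_{F'}|=n}a_{F'}\,\mathrm{col}(F',G_\varepsilon).\tag{5}$$

Every block of $F$ is a type in $\mathcal T_0$. In each component of $F$, traverse the tree of blocks, and map each block to the line of its type through the cut vertex already placed. This shows $\mathrm{col}(F,G_0)>0$. The coefficients on the right of (5) all have the same sign, so (5) is nonzero for $\varepsilon=0$.

Now suppose that $\mathrm{col}(F',G_1)>0$ for a term $F'$ of order $n$, and let $Y$ be the image of such a homomorphism. Then $Y$ has one point of each colour. By (L), each block of $F'$ maps onto a clique. So $G_1[Y]$ has at least $\beta(F')$ edges.

The colours of two adjacent points lie in a common block of $F$. Moreover, the points of $Y$ with colours in $B$ do not form a clique, since by (L) this would require a type in $\mathcal T_1$ containing $B$. So $G_1[Y]$ has fewer than $\beta(F)$ edges. Thus $\beta(F')<\beta(F)$, contradicting the choice of $F$.

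Hence (5) is zero for $\varepsilon=1$. It follows that $f(G_0^W)\ne f(G_1^W)$ for some $W$, although $G_0^W\equiv_2G_1^W$. ∎

**Proof of Theorem 4(2) and (3).** By part 1, we may take $\delta=2$. Part 2 is Lemma A.7 with a single term. By formula (3), Lemma A.7 also applies to $\mathrm{sub}(F,\cdot)$, which is therefore counted exactly when no quotient of $F$ has a long cycle. It remains to translate this condition.

Suppose a quotient has a cycle of length $\ell\ge4$. Choose one preimage in $F$ of each of its edges. These $\ell$ edges form a graph of maximum degree at most two. Any cycle among them maps to a closed trail in $C_\ell$, and so uses all of them. They therefore form an $\ell$-cycle or a linear forest. In either case, $F$ contains a 4-cycle or a linear forest with four edges.

Conversely, if $F$ contains a 4-cycle, then $F$ itself is a quotient with a long cycle. Suppose instead that it contains a linear forest with four edges. While the forest has more than one path, choose ends of two different paths. If they are adjacent, add that edge to the forest. Otherwise identify them.

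We reach a quotient containing a path with at least four edges. If the ends of this path are adjacent, it closes to a long cycle. Otherwise, identifying the ends gives a quotient with a long cycle. ∎

**Proof of Corollary 2.** By Theorem 4(2), no member of such a class $\mathcal F$ has a long cycle. So each member is a forest or contains a triangle. The graphs $2C_4$ and $C_8$ are 2-regular, triangle-free and of the same order, so they agree on all these homomorphism counts. But $|N_2(u)|$ equals $3$ in the first graph and $4$ in the second, so BFC-2 distinguishes them, and hence so does BFC-$\delta$. ∎
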